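\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\bits}{\{0,1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Concentration Inequalities for Sums of Random Matrices\\ with Nearly Optimal Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the matrix Bernstein inequality for an explicit distribution that uses close to the minimum number of random bits. For $n$ samples from $\bits^m$, matrices of dimension $d$ and failure probability $\delta$, the seed has $m+O(\log n+L\log L)$ bits, where $L\asymp\log(d/\delta)$. Once $n$ exceeds a constant multiple of $L$, any such distribution needs $\Omega(m+\log n+L)$ bits. The inequality holds for all bounded, mean-zero, time-dependent Hermitian functions of the samples. Its variance parameter is the norm of the sum of the variances, and its leading constant is asymptotically that of the independent case. For $m=O(\log d)$, $n$ a fixed power of $d$ and constant $\delta$, the seed has $O(\log d\log\log d)$ bits, against $O(n)$ for an expander walk and $O(\log^2d)$ for bounded independence. The proof merges summands by multiplying contractions, and bounds the resulting error under very limited independence. As consequences we obtain matrix samplers with $O(\varepsilon^{-2}\log(d/\delta))$ samples, and spectral sparsifiers of unweighted $N$-vertex graphs with $O(\varepsilon^{-2}N\log N)$ edges in deterministic space $O(\log N\log\log N)$.
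\end{abstract}

\section{Introduction}

The matrix Bernstein inequality \cite{AW,Oli,Tro} says that a sum of independent, mean-zero, Hermitian $d\times d$ matrices $F_j$ of norm at most $M$ satisfies
\begin{equation}\label{eq:classical}
\Big\|\sum_{j=1}^nF_j\Big\|\lesssim\sigma\sqrt L+ML,\qquad \sigma^2=\Big\|\sum_{j=1}^n\E F_j^2\Big\|,\quad L\asymp\log(d/\delta),
\end{equation}
with probability $1-\delta$. In algorithms, $F_j=F_j(s_j)$ is a function of a sample $s_j\in\bits^m$, and independent samples cost $nm$ random bits. Wigderson and Xiao \cite{WX05} asked how far this cost can be reduced, and proposed to take the samples along a random walk on an expander. That proposal led to the concentration theory of Markov dependent random matrices. Garg, Lee, Song and Srivastava \cite{GLSS} proved a Hoeffding-type bound for expander walks. Neeman, Shi and Ward \cite{NSW} proved Hoeffding and Bernstein-type bounds for time-dependent functions of any chain with an absolute spectral gap, with variance parameter $\sum_j\|\E F_j^2\|$ in the Bernstein case.

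An expander walk spends a constant number of fresh bits on every sample, so these results use $m+O(n)$ bits. The other standard method is $O(L)$-wise independence, which costs on the order of $L\log n$ bits even when $m=1$. A counting argument shows only that about $m+\log n+L$ bits are needed. We take the time-dependent Bernstein inequality of \cite{NSW} as the property to be achieved, strengthen its variance parameter to that of \eqref{eq:classical}, and ask how few bits it really requires.

Our main result is an explicit generator that satisfies \eqref{eq:classical} with
\[
m+O(\log n+L\log L)
\]
random bits. It does not depend on the functions $F_j$, on $\sigma$ or on $M$. The factor $\log L\asymp\log\log(d/\delta)$ is the only gap to the lower bound, and we do not remove it. To our knowledge the result is new even for scalars.

The generator repeatedly hashes the summands into fewer buckets, and uses more independence as the number of buckets falls. This outline is familiar from scalar constructions, whose analysis treats large and small summands separately. Matrices have no such dichotomy: every one of the $n$ summands may be large in some direction, and in some direction large summands will collide. We avoid the distinction. We encode each summand as the imaginary part of a unitary matrix and merge a bucket by multiplication, so merged summands never grow. The main lemma (Lemma \ref{lem:collision}) shows that under $O(k)$-wise independence, merging changes the sum by $O(k)$ in operator norm. The dimension enters only its failure probability.

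We give two applications. The first is a matrix sampler that uses, up to a constant factor, the number of samples given by the matrix Hoeffding inequality (Corollary \ref{cor:sampler}). The second is a deterministic algorithm that sparsifies an unweighted graph to nearly linear size in nearly logarithmic space (Section \ref{sec:sparsify}).

\subsection{Related work}

The theory for Markov chains has been sharpened and simplified since \cite{NSW}; see for example \cite{VWS,Kac}. These developments do not reduce the number of bits consumed by the chain. The method of conditional expectations and its refinements \cite{WX08,WLZ} find a good outcome in deterministic polynomial time, but they must read the functions $F_j$.

The closest results for matrices concern \emph{matrix samplers}, which estimate the mean of a function of norm at most one to accuracy $\varepsilon$. Xun and Zuckerman \cite{XZ} use $m+\widetilde O(L)$ bits, and Cheng and Wu \cite{CW} attain the optimal randomness overhead. Both take $O((L/\varepsilon^2)^{1+\alpha})$ samples for a fixed $\alpha>0$, and assume that $\delta$ is at most $\varepsilon$. We remove the exponent $\alpha$, at the price of a factor $\log L$ in the overhead compared with \cite{CW}. A sampler guarantee also takes no account of the variance, which is essential for sparsification. For that problem, Doron, Murtagh, Vadhan and Zuckerman \cite{DMVZ} showed that $k$-wise independent sampling yields $\widetilde O(N^{1+2/k}/\varepsilon^2)$ edges, and that a tradeoff of this kind is inherent in bounded independence.

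For scalars, Gopalan, Kane and Meka \cite{GKM} derandomized Hoeffding's inequality with $O(\Lambda\log^2\Lambda)$ bits, where $\Lambda=m+\log(n/\delta)$. Kane, Meka and Nelson \cite{KMN} obtained a single doubly logarithmic overhead for the Johnson--Lindenstrauss lemma, and Celis, Reingold, Segev and Wieder \cite{CRSW} did so for load balancing. The architecture of our generator, with gradually increasing independence and simultaneous reduction of dimension and alphabet, comes from these papers and from \cite{GMRTV}. Products of functions with values in the unit disc are the Fourier shapes of \cite{GKM}. There, one shows that such products are fooled and applies Fourier inversion. We instead compare sums with products pointwise.

Three further ideas are borrowed. The initial expander step is from \cite{GW}. Splitting a word at the first place where it has involved too many variables is the device of Forbes and Kelley \cite{FK}. The triangular matrices of Lemma \ref{lem:pattern} are of the kind used by Belavkin \cite{Bel} in quantum stochastic calculus, and the estimate they give is related to Buchholz's bound for pairings \cite{Buc}.

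\section{Main Results}\label{sec:results}

Fix integers $n,m,d\ge1$ and $\delta\in(0,1/2)$. Throughout,
\[
L=\max\{L_0,\lceil\log(d/\delta)\rceil\},
\]
where $L_0$ is a sufficiently large absolute constant and $\log$ has base two. A \emph{generator} with seed length $\rho$ maps a uniformly random seed in $\bits^\rho$ to samples $s_1,\dots,s_n\in\bits^m$. It is \emph{explicit} if $s_j$ can be computed from $j$ and the seed in time $\operatorname{poly}(\rho)$ and space $O(\rho)$.

\begin{assumption}\label{ass:F}
The functions $F_1,\dots,F_n$ map $\bits^m$ to Hermitian $d\times d$ matrices. For $x$ uniform on $\bits^m$,
\[
\E F_j(x)=0,\qquad \Big\|\sum_{j=1}^n\E F_j(x)^2\Big\|\le\sigma^2,
\]
and $\norm{F_j(x)}\le M$ for all $j$ and $x$, where $M>0$.
\end{assumption}

\begin{theorem}[Derandomized Matrix Bernstein]\label{thm:main}
There is an explicit generator, depending only on $(n,m,d,\delta)$, with seed length
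\[
m+O(\log n+L\log L)
\]
and with each $s_j$ uniform on $\bits^m$, that has the following property. Under Assumption \ref{ass:F}, for every $\eta\in[1/L,1]$,
\[
\Pr\left(\Big\|\sum_{j=1}^nF_j(s_j)\Big\|>(1+\eta)\,\sigma\sqrt{2\ln(8d/\delta)}+\frac{5ML}{\sqrt\eta}\right)\le\delta .
\]
\end{theorem}

Taking $\eta=1$ gives \eqref{eq:classical}. If $d/\delta\to\infty$ and $M\sqrt L=o(\sigma)$, the bound is $(1+o(1))\sigma\sqrt{2\ln(d/\delta)}$, which is what the matrix Bernstein inequality gives for independent samples. The next two statements are the usual specializations. Their proofs are in the appendix.

\begin{corollary}[Matrix Samplers]\label{cor:sampler}
For every $\varepsilon\in(0,1)$ there is an explicit generator with $n=O(L/\varepsilon^2)$ samples and seed length $m+O(\log(1/\varepsilon)+L\log L)$ such that, for all $f_1,\dots,f_n:\bits^m\to\C^{d\times d}$ of norm at most one,
\[
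\Pr\left(\Big\|\frac1n\sum_{j=1}^n\big(f_j(s_j)-\E f_j\big)\Big\|>\varepsilon\right)\le\delta .
\]
\end{corollary}

\begin{corollary}[Derandomized Matrix Chernoff]\label{cor:chernoff}
Suppose $0\preceq f_j(x)\preceq MI$ for all $j$ and $x$, and let $\mu=\|\sum_j\E f_j\|$. With probability at least $1-\delta$, the generator of Theorem \ref{thm:main} satisfies
\[
\Big\|\sum_{j=1}^n\big(f_j(s_j)-\E f_j\big)\Big\|\le3\sqrt{\mu ML}+5ML .
\]
\end{corollary}

Each of $m$, $\log n$ and $L$ must appear in the seed length. This elementary fact is also proved in the appendix.

\begin{proposition}\label{prop:lower}
There is an absolute constant $C$ such that, if $n\ge CL$, every generator satisfying the inequality of Theorem \ref{thm:main} with $\eta=1$ has seed length at least
\[
\max\Big\{m-1+\log(d/\delta),\ \tfrac12\log(n/L)-C\Big\}.
\]
\end{proposition}

In particular, for $n\ge CL$, the seed length in Theorem \ref{thm:main} is optimal up to a constant factor whenever $L\log L=O(m+\log n)$.

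\subsection{Roadmap}

Section \ref{sec:start} restates the problem for sums $\sum_j(U_j(s_j)-I)$, where the $U_j$ are contractions. The mean of such a sum controls its variance, so there is only one quantity to track. We define the merging operation and the generator. One level of the generator replaces $B^2$ functions on an alphabet of size $B^2$ by $B$ functions on an alphabet of size $B$. It uses $O(k)$-wise independence with $k\asymp1+L/\log B$, and so costs $O(L+\log B)$ bits.

Section \ref{sec:norm} shows that a level changes the sum by $O(k)$. A direct use of the moment method would lose a factor $d^{\Theta(1/k)}$, which can be a power of $B$. We avoid this loss by expanding arbitrarily high powers of the error, and stopping each word as soon as it involves more than $k$ distinct summands.

Section \ref{sec:final} adds up the errors, which total at most $L$. After the last level only $\operatorname{poly}(L)$ functions remain, and $O(L)$-wise independence is affordable.

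\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm\cdot$ for the operator norm, $\norm\cdot_F$ for the Frobenius norm, $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2i$. A \emph{contraction} has norm at most one. For a function on a finite set, $\E$ denotes the uniform average. Every random $d\times d$ matrix satisfies
\begin{equation}\label{eq:frob}
\E\norm G\le(\E\norm G_F^2)^{1/2}\le\sqrt d\,\norm{\E GG^*}^{1/2}.
\end{equation}

\subsection{Markov chains}

We use one Markov chain. For even $m$, the Margulis--Gabber--Galil graph is an explicit $8$-regular graph on $\bits^m$ whose edges are given by eight permutations. Its transition operator has norm at most $5\sqrt2/8$ on mean-zero functions \cite[Theorem 8.2]{HLW}. For $y\in\bits^a$, let $\Gamma(x,y)$ be the endpoint of the walk of $\lfloor a/3\rfloor$ steps from $x$ described by $y$. Applying the spectral bound entrywise gives, for $a\ge20$ and any function $U$ whose values are $d\times d$ contractions,
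\begin{equation}\label{eq:expander}
\E_x\norm{\E_yU(\Gamma(x,y))-\E U}\le\sqrt d\,2^{-a/20}.
\end{equation}
If $m$ is odd, we work with $m+1$ bits and ignore the last one.

\subsection{Bounded independence}

A random function is \emph{$p$-wise independent} if its values at any $p$ distinct points are independent and uniform. If inputs and outputs have at most $a$ bits, a random polynomial of degree less than $p$ over an explicit field of size $2^{O(a)}$ provides such a function from $O(pa)$ bits.

Let $Y_j$ be independent mean-zero Hermitian matrices with $\norm{Y_j}\le R$ and $\|\sum_j\E Y_j^2\|\le V$, where $V>0$, and let $S=\sum_jY_j$. The estimate behind the matrix Bernstein inequality \cite{Tro} is
\begin{equation}\label{eq:mgf}
\E\tr\cosh(\theta S)\le d\exp\left(\frac{\theta^2V}{2(1-R\theta/3)}\right),\qquad0<\theta<3/R.
\end{equation}
As in the scalar case \cite{SSS}, it has consequences under bounded independence.

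\begin{lemma}\label{lem:bounded}
Suppose instead that the $Y_j$ are only $p$-wise independent, with $p$ even.
\begin{enumerate}
\item $\E\norm S^p\le3d\,\big(p(\sqrt V+R)\big)^p$.
\item If $1\le\lambda\le p/12$, then $\Pr\big(\norm S\ge\sqrt{2V\lambda}+R\lambda/3\big)\le4de^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $\cosh$ of degree $p$. Then $\E\tr P(\theta S)$ has the same value as under full independence, so it is at most the right side of \eqref{eq:mgf}. For (1), take $\theta=1/(\sqrt V+R)$ and use $x^p\le p!\,P(x)$.

For (2), put $t=\sqrt{2V\lambda}+R\lambda/3$ and $1/\theta=\sqrt{V/2\lambda}+R/3$. The exponent in \eqref{eq:mgf} equals $\theta t-\lambda$, and $\theta t\le2\lambda$. Since $\sum_{i>p}(2\lambda)^i/i!\le\sum_{i>p}2^{-i}\le1/2$, we have $P(\theta t)\ge e^{\theta t}/4$. Markov's inequality finishes the proof.
\end{proof}

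\section{Starting point}\label{sec:start}

A Hermitian contraction $F$ is the imaginary part of the unitary matrix $(I-F^2)^{1/2}+iF$. We will therefore study functions $U_j$ whose values are contractions, and write $X_j=U_j-I$. The inequalities $U^*U\preceq I$ and $UU^*\preceq I$ give
\begin{equation}\label{eq:self}
X^*X\preceq-2\re X,\qquad XX^*\preceq-2\re X,\qquad(\re X)^2+(\im X)^2\preceq-2\re X.
\end{equation}
Thus a bound $\|\sum_j\E X_j\|\le v$ bounds each of the corresponding sums of second moments by $2v$.

For a finite family of matrices, let $\Sym$ denote the average of their product over all orders. The empty family gives $I$. The symmetrized product of contractions is a contraction. For a set $J$ of indices write $X_J=\Sym(X_j:j\in J)$. Expanding the product gives
\[
\Sym(U_j:j\in A)=\sum_{J\subseteq A}X_J .
\]
Given bucket labels $h_j$, we merge bucket $\beta$ into the contraction $\Sym(U_j:h_j=\beta)$. This changes the sum by the \emph{defect}
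\begin{equation}\label{eq:defect}
Z=\sum_\beta\big(\Sym(U_j:h_j=\beta)-I\big)-\sum_jX_j=\sum_{\substack{|J|\ge2\\ h\text{ constant on }J}}X_J .
\end{equation}

\begin{definition}[The generator]\label{def:gen}
Let $a_\ell=2^{r-\ell}\cdot50\lceil\log L\rceil$ for $0\le\ell\le r$, where $r\ge0$ is least such that $a_0\ge20(\log n+3L)$. Put $\Sigma_\ell=\bits^{a_\ell}$ and $k_\ell=\lceil24L/a_\ell\rceil+32$, and identify $[n]$ with a subset of $\Sigma_0$. The seed consists of the following independent parts:
\begin{itemize}
\item a uniform $x\in\bits^m$;
\item for $1\le\ell\le r$, $4k_\ell$-wise independent functions $h_\ell:\Sigma_{\ell-1}\to\Sigma_\ell$ and $T_\ell:\Sigma_{\ell-1}\times\Sigma_\ell\to\Sigma_{\ell-1}$;
\item a $12L$-wise independent function $t_r:\Sigma_r\to\Sigma_r$.
\end{itemize}
Define functions $t_{\ell-1}:\Sigma_{\ell-1}\to\Sigma_{\ell-1}$ for $\ell=r,\dots,1$, and then the samples, by
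\[
t_{\ell-1}(j)=T_\ell\big(j,t_\ell(h_\ell(j))\big),\qquad s_j=\Gamma(x,t_0(j)).
\]
\end{definition}

Level $\ell$ costs $O(k_\ell a_\ell)=O(L+a_\ell)$ bits. There are $O(\log L)$ levels with $a_\ell\le32L$, and the remaining levels cost $O(a_0)=O(L+\log n)$ bits in total. The function $t_r$ costs $O(L\log L)$ bits. This gives the seed length in Theorem \ref{thm:main}. Computing $s_j$ takes one evaluation of each function in the seed and one short walk, so the generator is explicit. Each $s_j$ is uniform because $\Gamma(\cdot,y)$ is a permutation for every $y$.

\section{Bounding the operator norm}\label{sec:norm}

In this section we bound the defect \eqref{eq:defect}. Let $C_0$ be a sufficiently large absolute constant.

\begin{assumption}\label{ass:hash}
Let $k\ge2$ and $v\ge1$. The pairs $(h_j,X_j)$, $j\in[N]$, take finitely many values and are $4k$-wise independent. For each $j$, the label $h_j$ is uniform on $[B]$ and independent of $X_j$, and $I+X_j$ is a $d\times d$ contraction. Moreover
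\[
\Big\|\sum_j\E X_j\Big\|\le v,\qquad B^{1/4}\ge C_0k^3v .
\]
\end{assumption}

\begin{lemma}\label{lem:collision}
Under Assumption \ref{ass:hash},
\begin{enumerate}
\item $\Pr(\norm Z>29k)\le4N\sqrt d\,B^{-k/8}$,
\item $\E\norm Z\le\sqrt d\,\big(B^{-1/4}+2NB^{-k/8}\big)$.
\end{enumerate}
\end{lemma}

The proof needs moment bounds for polynomials of arbitrarily large degree in a bounded number of summands. We obtain these first.

\subsection{Polynomials in few summands}

A \emph{polynomial in the letters $1,\dots,b$} is a noncommutative polynomial, with complex coefficients, in the $2b$ indeterminates $x_i,x_i^*$. It is \emph{full} if each of its monomials contains every letter, as $x_i$ or as $x_i^*$. Its \emph{size} $|\Phi|$ is the supremum of its norm when each indeterminate is replaced by a Hilbert space operator $y$ with
\[
\norm{I+y}\le1+1/k .
\]
The operators substituted for $x_i$ and $x_i^*$ need not be related. Size is subadditive, submultiplicative and invariant under the formal adjoint. A monomial of degree $q$ has size at most $3^q$.

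\begin{lemma}\label{lem:pattern}
Let the $X_j$ be $b$-wise independent and finitely valued. Suppose each $I+X_j$ is a contraction and $\|\sum_j\E X_j\|\le v$, where $v\ge1$. For every full polynomial $\Phi$ in $b$ letters,
\[
\Big\|\sum_{j_1,\dots,j_b\ \mathrm{distinct}}\E\,\Phi(X_{j_1},\dots,X_{j_b})\Big\|\le b!\,(9k^2v)^b\,|\Phi| .
\]
\end{lemma}

\begin{proof}
Let $X_j^{(i)}$, for all $j$ and $i\in[b]$, be independent, with $X_j^{(i)}$ distributed as $X_j$. For distinct indices we may replace $X_{j_i}$ by $X_{j_i}^{(i)}$. By M\"obius inversion on the partition lattice, the sum is then $\sum_\pi c_\pi S_\pi$, where $\pi$ ranges over the partitions of $[b]$, $\sum_\pi|c_\pi|=b!$, and
\[
S_\pi=\sum_{(j_i)\text{ constant on the blocks of }\pi}\E\,\Phi\big(X^{(1)}_{j_1},\dots,X^{(b)}_{j_b}\big).
\]
Different blocks may now take the same index. It suffices to show $\norm{S_\pi}\le(9k^2v)^b|\Phi|$.

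For a block $c$ of $\pi$, let $\nu_c$ be the sum over $j$ of the laws of $(X_j^{(i)})_{i\in c}$. Then $S_\pi=\int\Phi\,\prod_cd\nu_c$. Let $y$ be one of the indeterminates $x_i,x_i^*$ with $i\in c$, regarded as a matrix-valued function on the support of $\nu_c$. Define
\[
A_y:\C^d\to L^2(\nu_c;\C^d),\quad w\mapsto yw,\qquad\quad A'_y:L^2(\nu_c;\C^d)\to\C^d,\quad f\mapsto\int yf\,d\nu_c .
\]
By \eqref{eq:self}, both have norm at most $\sqrt{2v}$. Also $\|\int y\,d\nu_c\|\le v$. Put $\tau=1/(3k\sqrt v)$, and on $\C^d\otimes(\C\oplus L^2(\nu_c)\oplus\C)$ define
\[
\hat y=\begin{bmatrix}0&\tau A'_y&\tau^2\int y\,d\nu_c\\0&y&\tau A_y\\0&0&0\end{bmatrix},
\]
where the middle entry is multiplication by $y$. The diagonal part of $I+\hat y$ is a contraction, so
\[
\norm{I+\hat y}\le1+\tau\sqrt{2v}+\tau^2v\le1+1/k .
\]
Extend $\hat y$ to $\C^d\otimes\bigotimes_c(\C\oplus L^2(\nu_c)\oplus\C)$ by the identity on the other factors.

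Substitute these operators into a monomial of $\Phi$. Consider the $d\times d$ corner that maps the third summand of every factor to the first summand of every factor. Read the monomial from right to left. If the block $c$ occurs once, that occurrence contributes $\tau^2\int y\,d\nu_c$. If it occurs more than once, its first occurrence contributes $\tau A_y$, its last contributes $\tau A'_y$, and the others multiply by $y$. Every block occurs, since $\Phi$ is full. In both cases the variable of $\nu_c$ is integrated out and a factor $\tau^2$ appears.

Thus this corner of $\Phi(\hat y)$ equals $\tau^{2|\pi|}S_\pi$, where $|\pi|\le b$ is the number of blocks. Its norm is at most $|\Phi|$, which proves the claim.
\end{proof}

The labels $h_j$ partition any set $S\subseteq[N]$ into classes. Call $S$ \emph{crowded} if no class is a singleton. Any union of sets $J$ appearing in \eqref{eq:defect} is crowded.

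\begin{lemma}\label{lem:crowded}
Let Assumption \ref{ass:hash} hold, and let $b_0\ge2$. For each $S\subseteq[N]$ with $b_0\le|S|\le2k$, let $G_S$ be a full polynomial in the letters of $S$. Suppose that $G_S$ is determined by the partition of $S$ into classes, through a rule that commutes with relabelling the letters. Suppose also that $G_S=0$ unless $S$ is crowded, and that $|G_S|\le K\cdot24^{|S|}$. Then $G=\sum_SG_S(X)$ satisfies
\[
\E\norm G\le K\sqrt d\,B^{-b_0/8}.
\]
\end{lemma}

\begin{proof}
Write $GG^*=\sum_R\Phi_R(X)$, where $\Phi_R=\sum_{S\cup S'=R}G_SG_{S'}^*$ and $b=|R|$ lies between $b_0$ and $4k$. The polynomial $\Phi_R$ is full, has size at most $K^2(3\cdot24^2)^b$, and vanishes unless $R$ is crowded.

The labels on $R$ are independent, uniform and independent of $(X_j)_{j\in R}$. There are at most $b^b$ partitions of $R$, and a partition without singletons has at most $b/2$ classes. So $R$ is crowded with probability at most $b^bB^{-b/2}$. Averaging $\Phi_R$ over the labels therefore gives a full polynomial of size at most $K^2(3\cdot24^2\,b/\sqrt B)^b$. This polynomial is symmetric in its letters and depends only on $b$.

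The sum over the sets $R$ of cardinality $b$ is $1/b!$ times a sum over distinct indices. Lemma \ref{lem:pattern} gives
\[
\norm{\E GG^*}\le K^2\sum_{b=b_0}^{4k}\left(\frac{3\cdot24^2\cdot4k\cdot9k^2v}{\sqrt B}\right)^b\le K^2\sum_{b\ge b_0}\left(\frac{B^{-1/4}}2\right)^b\le K^2B^{-b_0/4}.
\]
Now apply \eqref{eq:frob}.
\end{proof}

\subsection{The defect}

\begin{proof}[Proof of Lemma \ref{lem:collision}]
Let $\mathcal J$ be the random family of sets $J$ with $2\le|J|\le k$ on which $h$ is constant, and let $\tilde Z=\sum_{J\in\mathcal J}X_J$.

\emph{Step 1: sets with more than $k$ elements.} Let $\prec$ be a uniformly random order on $[N]$, independent of everything else. Then $X_J$ is the average over $\prec$ of the ordered product of the $X_j$, $j\in J$. Group the sets with $|J|>k$ by their $(k+1)$st element $j$, and sum over the later elements. This gives
\[
Z-\tilde Z=\E_\prec\sum_jD_jX_j\prod_{i\succ j,\ h_i=h_j}U_i,\qquad
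D_j=\sum_{\substack{i_1\prec\dots\prec i_k\prec j\\ h_{i_1}=\dots=h_{i_k}=h_j}}X_{i_1}\cdots X_{i_k}.
\]
The ordered product of the $U_i$ is a contraction and $\norm{X_j}\le2$. Hence $\E\|Z-\tilde Z\|\le2\sum_j\E\norm{D_j}$.

Expand $\E D_jD_j^*$ according to the coincidences between the two $k$-tuples. There are at most $(k+1)^k$ patterns. A pattern with $b$ distinct indices, $k\le b\le2k$, gives one full monomial of degree $2k$, summed over distinct indices other than $j$. Averaging over the labels and the order multiplies it by a constant in $[0,B^{-b}]$. Since $\|\sum_{i\ne j}\E X_i\|\le3v$, Lemma \ref{lem:pattern} yields
\[
\norm{\E D_jD_j^*}\le(k+1)^k\,9^k\left(\frac{54k^3v}B\right)^k\le B^{-k/4}.
\]
By \eqref{eq:frob},
\begin{equation}\label{eq:trunc}
\E\|Z-\tilde Z\|\le2N\sqrt d\,B^{-k/8}.
\end{equation}
Lemma \ref{lem:crowded} with $b_0=2$ and $K=1$ gives $\E\|\tilde Z\|\le\sqrt d\,B^{-1/4}$. This proves (2).

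\emph{Step 2: few summands make a small defect.} Let $Y$ be either $\re\tilde Z$ or $\im\tilde Z$. Write $Y=\sum_{J\in\mathcal J}Y_J$, where $Y_J$ is the corresponding part of $X_J$. For $A\subseteq[N]$ put
\[
Y[A]=\sum_{J\in\mathcal J,\ J\subseteq A}Y_J .
\]
If $|A|\le k$, then $Y[A]$ is the real or imaginary part of the whole defect of the summands in $A$. Regard it as a polynomial and use the first expression in \eqref{eq:defect}. There are at most $k$ nonempty buckets, each of which contributes size at most $(1+1/k)^k+1$. There are at most $k$ terms $x_j$, each of size at most $3$. So, for all values of the labels,
\begin{equation}\label{eq:few}
\big|Y[A]\big|\le7k\qquad\text{whenever }|A|\le k .
\end{equation}
By inclusion--exclusion, for $q\ge1$,
\begin{equation}\label{eq:ie}
\sum_{\substack{J_1,\dots,J_q\in\mathcal J\\ J_1\cup\dots\cup J_q=A}}Y_{J_1}\cdots Y_{J_q}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,Y[A']^q .
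\end{equation}

\emph{Step 3: a large eigenvalue needs many summands.} Expand $Y^q$ as a sum of words $Y_{J_1}\cdots Y_{J_q}$. Let $P_q$ be the sum of those with $|J_1\cup\dots\cup J_q|\le k$. Let $H_t$ be the sum of the words of length $t$ with
\[
|J_1\cup\dots\cup J_{t-1}|\le k<|J_1\cup\dots\cup J_t| .
\]
Splitting each word at the first position where the union has more than $k$ elements gives
\[
Y^q=P_q+\sum_{t=2}^qH_tY^{q-t}.
\]
By \eqref{eq:few} and \eqref{eq:ie}, $\norm{P_q}\le C_{N,k}(7k)^q$, where $C_{N,k}$ does not depend on $q$. Suppose that $Yw=\zeta w$ with $\norm w=1$ and $|\zeta|>14k$. Apply the identity to $\zeta^{-q}w$ and let $q\to\infty$. We obtain $w=\sum_{t\ge2}\zeta^{-t}H_tw$, and therefore $\sum_t(14k)^{-t}\norm{H_t}\ge1$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr(\norm Y>14k)\le\sum_{t\ge2}(14k)^{-t}\,\E\norm{H_t}.
\end{equation}

Write $H_t=\sum_SH_{t,S}$ according to $S=J_1\cup\dots\cup J_t$. Only crowded sets with $k<|S|\le2k$ occur. By \eqref{eq:ie}, $H_{t,S}$ is a signed sum of terms $Y[A']^{t-1}Y_J$. These are indexed by triples of subsets $A',A,J$ of $S$ with $A'\subseteq A$, $|A|\le k$, $J\in\mathcal J$ and $A\cup J=S$. There are at most $8^{|S|}$ triples, and $|Y_J|\le3^{|S|}$. So \eqref{eq:few} gives
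\[
|H_{t,S}|\le(7k)^{t-1}24^{|S|}.
\]
By its definition, $H_{t,S}$ is full and is determined by the classes of $S$ in the manner required by Lemma \ref{lem:crowded}. That lemma gives $\E\norm{H_t}\le(7k)^{t-1}\sqrt d\,B^{-k/8}$. The right side of \eqref{eq:markov} is therefore at most $\sqrt d\,B^{-k/8}$.

Using both choices of $Y$, we get $\Pr(\|\tilde Z\|>28k)\le2\sqrt d\,B^{-k/8}$. Together with \eqref{eq:trunc} and Markov's inequality, this proves (1).
\end{proof}

\section{Final bounds}\label{sec:final}

\subsection{One level of the generator}

For an integer $a\ge50\log L$, put $k=\lceil24L/a\rceil+32$ and
\[
e(a)=\begin{cases}30k,&a\le32L,\\2^{-a/8},&a>32L.\end{cases}
\]

\begin{proposition}\label{prop:level}
Let $\Sigma=\bits^{2a}$ and $\Sigma'=\bits^a$. Let $U_j=I+X_j$, $j\in\Sigma$, be functions from $\Sigma$ to $d\times d$ contractions with $\|\sum_j\E X_j\|\le L^7$. Let $h:\Sigma\to\Sigma'$ and $T:\Sigma\times\Sigma'\to\Sigma$ be $4k$-wise independent functions, independent of each other. For $\beta,c\in\Sigma'$ define
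\[
U'_\beta(c)=\Sym\big(U_j(T(j,c)):h(j)=\beta\big),\qquad X'_\beta=U'_\beta-I .
\]
Fix any function $t:\Sigma'\to\Sigma'$. With probability at least $1-2^{-L-a/16}$ over $(h,T)$,
\begin{align}
\Big\|\sum_\beta X'_\beta(t(\beta))-\sum_jX_j\big(T(j,t(h(j)))\big)\Big\|&\le e(a),\label{eq:sum}\\
\Big\|\sum_\beta\E_cX'_\beta(c)-\sum_j\E X_j\Big\|&\le e(a).\label{eq:mean}
\end{align}
\end{proposition}

\begin{proof}
Given $h$, the arguments $(j,t(h(j)))$ of $T$ are distinct for distinct $j$. So the pairs $\big(h(j),T(j,t(h(j)))\big)$ are $4k$-wise independent and uniform on $\Sigma'\times\Sigma$. For $L_0$ large we have $k\le L$ and $2^{a/4}\ge L^{12}\ge C_0k^3L^7$. Thus Assumption \ref{ass:hash} holds with $N=2^{2a}$, $B=2^a$ and $v=L^7$. The matrix in \eqref{eq:sum} is the defect, which we denote by $Z_t$.

Write $Z_c$ for the defect when $t$ is replaced by the constant function $c$. The matrix in \eqref{eq:mean} equals $\E_cZ_c+D$, where
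\[
D=2^{-a}\sum_{j,c}\big(X_j(T(j,c))-\E X_j\big).
\]
Each of $\re D$ and $\im D$ is a sum of $4k$-wise independent, mean-zero Hermitian matrices. By \eqref{eq:self}, we may take $R=2^{1-a}$ and $V=2v2^{-a}$ for each.

Suppose $a\le32L$. Note that $ak/8\ge3L+4a$ and $d\le2^L$. By Lemma \ref{lem:collision}(1), $Z_t$ and all the $Z_c$ have norm at most $29k$, except with probability
\[
(2^a+1)\cdot4\cdot2^{2a}\sqrt d\,2^{-3L-4a}\le8\cdot2^{-2L-a}.
\]
By Lemma \ref{lem:bounded}(1),
\[
\Pr(\norm D>1)\le6d\big(8k(\sqrt V+R)\big)^{4k}\le6d\,2^{-ak}\le2^{-2L-a}.
\]
This proves the proposition in the first case.

Suppose $a>32L$. Lemma \ref{lem:collision}(2) bounds the expected norm of each defect by $2\sqrt d\,2^{-a/4}$. Pairwise independence and \eqref{eq:self} give $\E\norm D\le(2dv2^{-a})^{1/2}\le\sqrt d\,2^{-a/4}$. By Markov's inequality, the sum of the left sides of \eqref{eq:sum} and \eqref{eq:mean} exceeds $2^{-a/8}$ with probability at most $5\sqrt d\,2^{-a/8}\le2^{-L-a/16}$.
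\end{proof}

\subsection{Bernstein}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the generator of Definition \ref{def:gen}. Only the tail bound remains to be proved. Put
\[
u=\max\{M/\sqrt\eta,\ \sigma/L^3\},\qquad U_j=(I-F_j^2/u^2)^{1/2}+iF_j/u,\qquad X_j=U_j-I .
\]
The $U_j$ are unitary. The matrix $\bar X=\sum_j\E X_j$ is Hermitian because $\E F_j=0$. We have $F_j^2/u^2\preceq\eta I$, and $0\le1-\sqrt{1-y}\le(1+y)y/2$ on $[0,1]$. Hence
\begin{equation}\label{eq:v0}
\|\bar X\|\le v_0:=\frac{(1+\eta)\sigma^2}{2u^2}\le L^6 .
\end{equation}

Define $U_j^0(y)=U_j(\Gamma(x,y))$ for $j\in[n]$, and $U_j^0=I$ for the other $j\in\Sigma_0$. For $\ell\ge1$, obtain the functions $U^\ell_\beta$, $\beta\in\Sigma_\ell$, from those of level $\ell-1$ as in Proposition \ref{prop:level}, using $(h_\ell,T_\ell)$. Put
\[
S_\ell=\sum_\beta\big(U^\ell_\beta(t_\ell(\beta))-I\big),\qquad \bar S_\ell=\sum_\beta\big(\E_cU^\ell_\beta(c)-I\big).
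\]
Then $\sum_jF_j(s_j)=u\im S_0$. By \eqref{eq:expander} and Markov's inequality, $\|\bar S_0-\bar X\|\le1$ except with probability $n\sqrt d\,2^{-a_0/20}\le2^{-2L}$.

The $a_\ell$ form a geometric sequence with smallest term at least $50\log L$, and $O(\log L)$ of them are at most $32L$. So, for $L_0$ large,
\[
1+\sum_{\ell=1}^re(a_\ell)=O\left(\frac L{\log L}+\log L\right)\le L .
\]
The functions of level $\ell-1$ depend only on $x$ and the pairs $(h_i,T_i)$ with $i<\ell$. The function $t_\ell$ depends only on $t_r$ and the pairs with $i>\ell$. Conditionally on all of these, Proposition \ref{prop:level} applies to $(h_\ell,T_\ell)$ provided $\|\bar S_{\ell-1}\|\le L^7$. This holds if the expander step and all earlier levels succeeded, since then $\|\bar S_{\ell-1}\|\le L^6+L$. A union bound over the first level that fails shows that
\begin{equation}\label{eq:close}
\norm{S_0-S_r}\le L\qquad\text{and}\qquad\|\bar S_r-\bar X\|\le L,
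\end{equation}
except with probability $2^{-2L}+2^{-L}\sum_\ell2^{-a_\ell/16}\le2^{-L-1}\le\delta/2$.

Now condition on the whole seed except $t_r$, and suppose that the second inequality in \eqref{eq:close} holds. The matrix $\im(S_r-\bar S_r)$ is a sum of $12L$-wise independent, mean-zero Hermitian matrices of norm at most $2$. By \eqref{eq:self}, its variance parameter is at most $V=2(v_0+L)$. Let $\lambda=\ln(8d/\delta)$, which lies in $[1,L]$. By Lemma \ref{lem:bounded}(2),
\[
\|\im(S_r-\bar S_r)\|\le\sqrt{2V\lambda}+\tfrac23\lambda\le2\sqrt{v_0\lambda}+3L,
\]
except with probability $4de^{-\lambda}=\delta/2$.

Since $\im\bar X=0$, we also have $\|\im\bar S_r\|\le L$. Combining these estimates with \eqref{eq:v0} and \eqref{eq:close}, with probability at least $1-\delta$,
\[
\Big\|\sum_jF_j(s_j)\Big\|\le u\big(2\sqrt{v_0\lambda}+5L\big)\le\sqrt{1+\eta}\,\sigma\sqrt{2\lambda}+\frac{5\sigma}{L^2}+\frac{5ML}{\sqrt\eta}.
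\]
Finally $\sqrt{1+\eta}\le1+\eta/2$, $5/L^2\le\eta/2$ and $\sqrt{2\lambda}\ge1$, which gives the stated bound.
\end{proof}

\section{An Application to Spectral Sparsification in Small Space}\label{sec:sparsify}

Let $\mathcal G$ be a connected simple graph on $N$ vertices, with Laplacian $\Delta=\sum_eb_eb_e^\top$. An \emph{$\varepsilon$-sparsifier} is a reweighted subgraph whose Laplacian satisfies $(1-\varepsilon)\Delta\preceq\tilde\Delta\preceq(1+\varepsilon)\Delta$. Spielman and Srivastava \cite{SS} obtain one with $O(\varepsilon^{-2}N\log N)$ edges by sampling according to the effective resistances $R_e=b_e^\top\Delta^+b_e$.

Doron, Murtagh, Vadhan and Zuckerman \cite{DMVZ} derandomize this in small space by trying every seed of a $k$-wise independent distribution and testing the outcome. To reach the same number of edges they need $k\asymp\log N$, and hence space $O(\log^2N)$. We follow their scheme with our generator. It relies on the algorithm of Murtagh, Reingold, Sidford and Vadhan \cite{MRSV}, which computes a spectral approximation of $\Delta^+$, to any fixed constant accuracy, in deterministic space $O(\log N\log\log N)$.

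\begin{theorem}[Sparsification in Nearly Logarithmic Space]\label{thm:sparsify}
Given a connected, simple, unweighted graph on $N\ge4$ vertices and $\varepsilon\in[1/N,1)$, an $\varepsilon$-sparsifier with $O(\varepsilon^{-2}N\log N)$ edges can be computed deterministically in space $O(\log N\log\log N)$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is a power of two. Using \cite{MRSV} and rounding, compute a symmetric matrix $Q$, with dyadic entries of $O(\log N)$ bits, such that $\Delta^+/2\preceq Q\preceq2\Delta^+$ as quadratic forms on $\mathbf1^\perp$. Its entries are recomputed whenever needed.

Let $p_e$ be the least power of two that is at least $\min\{1,C\varepsilon^{-2}b_e^\top Qb_e\log N\}$, where $C$ is a large constant. Since $\sum_eR_e=N-1$ and $R_e\ge1/N$, we have $\sum_ep_e=O(\varepsilon^{-2}N\log N)$ and $p_e\ge1/N$. Apply Theorem \ref{thm:main} with one sample per edge, $m=\lceil\log N\rceil$, $d=N$ and $\delta=1/4$. Read $s_e$ as an integer in $[0,2^m)$, and keep $e$ with weight $1/p_e$ if $s_e<p_e2^m$. Then
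\[
\Delta^{+/2}(\tilde\Delta-\Delta)\Delta^{+/2}=\sum_eF_e(s_e),\qquad F_e(s)=\left(\frac{\mathbf1\{s<p_e2^m\}}{p_e}-1\right)\Delta^{+/2}b_eb_e^\top\Delta^{+/2}.
\]
If $p_e=1$ then $F_e=0$, and otherwise $R_e/p_e\le M:=2\varepsilon^2/(C\log N)$. So Assumption \ref{ass:F} holds with this $M$ and $\sigma^2=M$. Let $\kappa=\|\sum_eF_e(s_e)\|$. Since $L=O(\log N)$, for $C$ large we have $\kappa\le\varepsilon/8$ with probability at least $3/4$. Each $s_e$ is uniform, so at most $2\sum_ep_e$ edges are kept with probability at least $1/2$. Some seed therefore has both properties, and seeds have $O(\log N\log\log N)$ bits.

To test a seed, count the kept edges and compute
\[
\omega=\tr\big[((\tilde\Delta-\Delta)Q)^{q}\big],
\]
where $q$ is the least power of two with $q\ge2\log N$. This takes $O(\log\log N)$ matrix products, each computable in space $O(\log N)$. The matrix $(\tilde\Delta-\Delta)Q$ has real eigenvalues, and its spectral radius lies between $\kappa/2$ and $2\kappa$. Hence $\kappa/2\le\omega^{1/q}\le4\kappa$. The test $\omega\le(\varepsilon/2)^q$ thus accepts every seed with $\kappa\le\varepsilon/8$, and only seeds with $\kappa\le\varepsilon$. Output the subgraph of the first seed that passes this test and keeps at most $2\sum_ep_e$ edges.
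\end{proof}

The form of the variance parameter matters here. The quantity $\sum_e\|\E F_e^2\|$ can exceed $\sigma^2$ by a factor of order $N$, so an inequality stated with the sum of the norms would not give this bound for edge-by-edge sampling.

\section{Discussion}

Markov chains were brought into matrix concentration as a way to save random bits. Theorem \ref{thm:main} and Proposition \ref{prop:lower} determine how many bits an explicit generator needs for the matrix Bernstein inequality, up to constants and one factor of $\log\log(d/\delta)$. The generator is not a Markov chain, and the theorem says nothing new about samples that are supplied by one. We have not tried to make the constant $L_0$ practical.

The first open question is whether the factor $\log L$ can be removed. It arises because each of $O(\log L)$ levels must fail with probability at most $2^{-L}$, and we give each level its own seed; the final $O(L)$-wise independent function costs the same amount. Removing the factor would settle, already for $d=1$, the question of Bellare and Rompel \cite{BR} on explicit averaging samplers that are optimal in both samples and randomness.

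The second question concerns sharper inequalities. For independent summands, the factor $\sqrt{\log d}$ can often be removed by comparison with a free model \cite{BvH}. Our reduction tracks the matrix variance but not the full covariance structure, so it does not give such bounds. It would be interesting to know whether they also hold with a nearly logarithmic seed.

\appendix
\section{Proofs for Section \ref{sec:results} (Main Results)}

With $\eta=1$, the bound of Theorem \ref{thm:main} is at most $3\sigma\sqrt L+5ML$. We use it in this form.

\begin{proof}[Proof of Corollary \ref{cor:sampler}]
Let $F_j$ be the Hermitian dilation of $f_j-\E f_j$, and use the generator for dimension $2d$. This increases $L$ by at most one. We may take $M=2$ and $\sigma^2=4n$, so the error of the average is $O(\sqrt{L/n}+L/n)$. This is at most $\varepsilon$ for $n=\lceil CL/\varepsilon^2\rceil$, and then $\log n=O(\log(1/\varepsilon)+\log L)$.
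\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chernoff}]
The functions $F_j=f_j-\E f_j$ have norm at most $M$ and satisfy $\E F_j^2\preceq\E f_j^2\preceq M\,\E f_j$. So we may take $\sigma^2=M\mu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let the seed length be $\rho$, and write $s_j(z)$ for the samples produced by the seed $z$.

Choose $\min\{2^\rho,d2^{m-1}\}$ seeds and divide them into $d$ groups of at most $2^{m-1}$ seeds each. Let $A_{ij}$ be the set of values $s_j(z)$ with $z$ in group $i$. Let $F_j$ be diagonal, with $i$th entry $\mathbf1_{A_{ij}}-2^{-m}|A_{ij}|$. We may take $M=1$ and $\sigma^2=n$. Every chosen seed gives a sum of norm at least $n/2$, which exceeds $3\sqrt{nL}+5L$ when $n\ge CL$. At most $\delta2^\rho$ seeds can do so. Hence $d2^{m-1}\le\delta2^\rho$, which is the first bound.

For the second, let $\chi(s)\in\{\pm1\}$ be the sign given by the first bit of $s$. Take independent uniform signs $\xi_z$, one for each seed, and put
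\[
w_j=\sum_z\xi_z\,\chi(s_j(z)),\qquad F_j(s)=w_j\chi(s)I .
\]
We may take $M=2^\rho$ and $\sigma=2^\rho\sqrt n$. For each seed $z$, the sum $\sum_jw_j\chi(s_j(z))$ equals $n\xi_z$ plus a term independent of $\xi_z$. It therefore has absolute value at least $n$ with probability at least $1/2$. For some choice of the signs, this happens for at least half of the seeds. Since $\delta<1/2$, we must have $n\le2^\rho(3\sqrt{nL}+5L)\le8\cdot2^\rho\sqrt{nL}$.
\end{proof}

\end{document}
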